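# The Cost of Determinism in Estimating a Probability with Finite Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study time-invariant $n$-state machines that estimate the bias $p$ of a coin, judged by their worst-case long-run mean-square error. Over $0\le p\le 1$ and for large $n$, the least error of a deterministic machine is shown to lie between $0.175/n$ and $0.35/n$. The previous bounds were about $0.074/n$ and $600/n$. Since probabilistic machines can achieve $(1+o(1))/(6n)$, deterministic machines are asymptotically strictly worse. For small probabilities we find the exact asymptotics: if $p$ ranges over $[0,a]$, where $a\to0$ and $n/\log(1/a)\to\infty$, the least deterministic error is $(1+o(1))\,3a^2\log_3(1/a)/(2n)$. This exceeds the least probabilistic error by a factor of at least $(3-o(1))\log_3(1/a)$. The lower bounds come from the entropy of the random arborescence in the Markov chain tree theorem.

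## I. Introduction

Let $X_1,X_2,\ldots$ be independent tosses of a coin that shows $1$ with probability $p$ and $0$ with probability $q=1-p$. A *finite-state estimator* (FSE) has finitely many states, one of which is the start state, and an estimate $\eta_i$ attached to each state $i$. A rule that does not change with time selects the next state from the current state and the current toss. In a *probabilistic* FSE the rule may use outside randomness, and in a *deterministic* FSE it may not. If $\pi_i$ is the expected long-run fraction of time spent in state $i$, the mean-square error is

$$\sigma^2(p)=\sum_i\pi_i(\eta_i-p)^2 .$$

Write $D(n,a)$ for the infimum of $\sup_{0\le p\le a}\sigma^2(p)$ over deterministic FSE's with at most $n$ states. Write $P(n,a)$ for the same infimum over probabilistic FSE's. Logarithms are natural unless a base is shown.

Samaniego [12] gave a probabilistic FSE with $\sigma^2(p)=pq/(n-1)$. Leighton and Rivest [10] proved that the order $1/n$ is optimal. Their calculation gives $P(n,1)\ge(2/27-o(1))/n$. They also simulated Samaniego's machine deterministically, at the cost of a factor $O(\log n)$ in the number of states, and conjectured that this loss is necessary. Berg, Ordentlich, and Shayevitz [2] refuted the conjecture with a deterministic FSE whose error is below $600/n$.

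The constants in these bounds on $D(n,1)$ differ by a factor of $8100$. The lower bound also makes no use of determinism, so it leaves open whether randomization helps at all to first order. We reduce the factor to two and show that randomization does help.

*Theorem 1:* For all sufficiently large $n$,

$$\frac{0.175}{n}\le D(n,1)\le\frac{0.35}{n}.$$

When the probability is known to be small, our upper and lower bounds meet.

*Theorem 2:* If $n\to\infty$ and $a\to0$ in such a way that $n/\log(1/a)\to\infty$, then

$$D(n,a)=(1+o(1))\,\frac{3a^2\log_3(1/a)}{2n}.$$

As benchmarks, a simplified form of our construction gives

$$P(n,1)\le\frac{1+o(1)}{6n},\qquad P(n,a)\le(1+o(1))\frac{a^2}{2n}\quad(n\to\infty,\ a\to0). \tag{1}$$

Thus $D(n,1)>1.05\,P(n,1)$ for large $n$. In the setting of Theorem 2,

$$D(n,a)/P(n,a)\ge(3-o(1))\log_3(1/a).$$

In particular, take $a=n^{-\gamma}$ for a fixed $\gamma>0$. A deterministic FSE then needs $\Omega(n\log n)$ states to come within a constant factor of the best $n$-state probabilistic FSE. So the logarithmic loss conjectured in [10], although absent on $[0,1]$, does occur for polynomially small probabilities.

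Both lower bounds have the same source. The Markov chain tree theorem describes the long-run state by means of a random arborescence. In a deterministic machine, the weight of an arborescence depends only on how many of its edges are labeled $1$. An accurate machine must then have arborescences of large entropy. For small $p$, this entropy runs into a limit of $(\log 3)/3$ per state. On the whole interval, it forces fluctuations that use up states but reveal nothing about $p$.

Section II sets up the random arborescence and relates it to the error. Section III constructs the estimators and proves all of the upper bounds. The lower bounds in Theorems 1 and 2 are proved in Sections IV and V, respectively. Section VI discusses related work and open questions. The Appendix bounds one explicit integral.

## II. Background on Arborescences and Information

Fix a deterministic FSE with at most $n$ states, and let $0<p<1$. In the graph of the FSE, each state has two outgoing edges, labeled $0$ and $1$. Loops and parallel edges are allowed. A *closed class* is a minimal nonempty set of states that no edge leaves.

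An *arborescence* $T$ consists of one *root* in each closed class and one outgoing edge at every other state, chosen so that there is no cycle. Let $M(T)$ be the number of chosen edges labeled $1$, and let $J(T)$ be the root to which these edges lead the start state. Put

$$z=p/q,\qquad \theta=\log z,\qquad Z=\sum_T z^{M(T)} .$$

All arborescences have the same number of edges, so the theorem of [10] can be stated as follows.

*The Markov Chain Tree Theorem:* If $T$ is drawn with probability $z^{M(T)}/Z$, then $\pi_j=\Pr(J=j)$ for every state $j$.

Let $\mu(p)=E M$, and let $S(p)=\log Z-\theta\mu$ be the entropy of $T$. Primes denote derivatives in $p$. Since $\theta'=1/(pq)$,

$$\mu'=\frac{\operatorname{Var}M}{pq},\qquad S'=-\theta\mu'. \tag{2}$$

Let $W$ be the pair consisting of the set of roots and $J$, and let $I(p)$ be the Fisher information of $W$ about $p$. The score of $W$ with respect to $\theta$ is $E(M\mid W)-\mu$. The law of total variance therefore gives

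$$\mu'=pq\,I+\frac{V}{pq},\qquad\text{where } V=E\operatorname{Var}(M\mid W). \tag{3}$$

Conditioning on $W$ leaves a simple object. A *binary graph* has a sink with no outgoing edges and $m$ *inner nodes*, each with two outgoing edges labeled $0$ and $1$. A *tree* of a binary graph is a choice of one edge at each inner node that forms no cycle. We regard it as a point of $\{0,1\}^m$.

Given a value of $W$, take the nonroot states as inner nodes and $J$ as the sink. Redirect to the start state every edge that enters a root other than $J$. (If the start state is a root, it is $J$ itself.) A choice of edges is acyclic in the new graph exactly when it is acyclic in the old graph and leads the start state to $J$. Hence, *given $W$, the arborescence is a random tree of a binary graph with at most $n$ inner nodes, drawn with probability proportional to $z^M$.*

The next lemma connects $I$ with the error. It also removes small closed classes, which could give $W$ too many values.

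*Lemma 1:* Suppose that a deterministic FSE with at most $n$ states has $\sigma^2(p)\le R$ on $(0,a)$, and let $b\ge3$. Collapse each closed class with at most $b$ states to one absorbing state, and define $W$ and $I$ for the collapsed machine. Then $W$ takes at most $e^{\omega}$ values, where

$$\omega=\log n+\frac{\log b}{b}\,n .$$

Moreover, every continuously differentiable $u$ with compact support in $(0,a)$ satisfies

$$\frac1R\int u^2\le\int u^2I+b^2\int\frac{u^2}{(pq)^2}+4\int (u')^2. \tag{4}$$

*Proof:* A closed class of size $k>b$ offers $k\le b^{k/b}$ choices of root, and a collapsed class offers one. There are at most $n$ choices of $J$. This proves the first assertion.

If $J$ is a collapsed state, draw $J^*$ from the stationary distribution of the corresponding class. Otherwise put $J^*=J$. Then $J^*$ has the long-run distribution of the original FSE.

Apply the tree theorem to one of the small classes by itself. The score of its stationary distribution with respect to $\theta$ is a difference of two numbers in $[0,b]$. By the chain rule for Fisher information, the pair $(W,J^*)$ has information $I^*\le I+b^2/(pq)^2$.

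The van Trees inequality [5], with prior density proportional to $u^2$, states that

$$\Big(\int u^2\Big)^2\le\Big(\int u^2\sigma^2\Big)\Big(\int u^2I^*+4\int(u')^2\Big).$$

Since $\sigma^2\le R$, this gives (4). ∎

## III. A More Efficient Deterministic FSE

Our machine spends nearly all of its time at *stations*, which hold equally spaced estimates. Occasionally it attempts a trip through the *link* that joins its station to a neighboring one. Each link is designed so that the odds of crossing it rightward rather than leftward are balanced at one value of $p$ and change quickly near that value. Almost all of the states belong to links.

Links are assembled from four types of components.

- A *cell* of type $j\in\{1,2,3\}$ has $j$ states. It reads up to $j$ tosses, exits to the right at the first $1$, and exits to the left if all $j$ tosses are $0$. Its right-exit probability is $1-q^j$.
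- A *filter* (type 4) has three states, which count $0$'s modulo $3$ until the first $1$ appears. It lets a trip continue if the count is $2$, which happens with probability $q^2/(1+q+q^2)$. Otherwise it sends the trip back to the station it came from.

The sizes are thus $s_1=1$, $s_2=2$, and $s_3=s_4=3$. Define the *gains*

$$F_j(p)=\log(q^{-j}-1)\quad(j=1,2,3),\qquad F_4(p)=\log(1+q^{-1}+q^{-2}).$$

All four increase with $p$. For $0<t\le1/2$ we have $F_1(t)<F_2(t)<F_3(t)\le F_4(t)$ and $F_1(t)\le0<F_4(t)$. So there are a unique $j\in\{1,2,3\}$ and a unique $w\in[0,1)$ such that

$$F_j(t)\le0<F_{j+1}(t),\qquad (1-w)F_j(t)+wF_{j+1}(t)=0 .$$

The number of states per unit of slope in this balanced mixture is

$$g(t)=\frac{(1-w)s_j+ws_{j+1}}{(1-w)F_j'(t)+wF_{j+1}'(t)} . \tag{5}$$

Extend $g$ to $(0,1)$ by $g(1-t)=g(t)$. It is bounded and piecewise continuous.

We will need its form for $p\le1-2^{-1/3}$, where $j=3$. Put $\ell=\log(q/p)=F_4-F_3$ and $\kappa=pqF_3'=3/(1+q+q^2)$. Then $w=-F_3/\ell$, and (5) becomes

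$$g(p)=\frac{3pq\,\ell}{\Lambda},\qquad \Lambda=\kappa\ell+F_3=(\kappa-1)\ell+F_4. \tag{6}$$

As $p\to0$ we have $\Lambda\to\log3$, so

$$g(p)\sim3p\log_3(1/p). \tag{7}$$

In particular, $g(t)=O(t\log(1/t))$ on $(0,1/2]$.

Now let $0<a\le1$, let $N$ be large, and set

$$A=\frac N{a^2},\quad K=\lceil N^{2/3}\rceil,\quad h=\frac aK,\quad \Delta=aN^{-2/5},\quad L=\log\frac ea .$$

Station $k$ estimates $kh$, for $0\le k\le K$. Link $k$ joins stations $k-1$ and $k$, and its *threshold* is $t_k=(k-\tfrac12)h$. Asymptotic notation in Lemma 2 and Proposition 1 refers to $N\to\infty$ and is uniform in $a$ and $p$.

The following lemma identifies the behavior that we need from the links.

*Lemma 2:* Let $0\le p\le a$, and let $\nu$ be a probability vector on $\{0,\ldots,K\}$ with $\log(\nu_k/\nu_{k-1})=d_k+\varepsilon_k$. Suppose that $|\varepsilon_k|\le K^{-2}$, that $d_k$ has the sign of $p-t_k$, and that

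$$|d_k|\ge Ah\min(|p-t_k|,\Delta).$$

Then $\sum_k\nu_k(kh-p)^2\le(1+o(1))/A$.

*Proof:* Dropping the $\varepsilon_k$ changes each $\nu_k$ by a factor between $e^{-2/K}$ and $e^{2/K}$, so we may assume that they vanish. Choose $k_0$ with $|k_0h-p|\le h/2$. Define $\gamma_1,\ldots,\gamma_K$ by

$$\gamma_1=1,\qquad \gamma_{i+1}/\gamma_i=\exp(-Ah\min(ih,\Delta)).$$

The hypothesis shows that $\nu_{k_0+i}/\gamma_i$ and $\nu_{k_0-i}/\gamma_i$ are nonincreasing in $i\ge1$, where $\nu$ is zero outside its range. Conditioned on either side of $k_0$, the distance $|k-k_0|$ is therefore stochastically dominated by the distribution proportional to $\gamma$. Hence

$$\sum_k\nu_k(k-k_0)^2\le\frac{\sum_i i^2\gamma_i}{\sum_i\gamma_i}.$$

Put $\delta=Ah^2\sim N^{-1/3}$. For $i\le\Delta/h$ we have $\gamma_i=e^{-\delta i(i-1)/2}$. Since $\delta(\Delta/h)^2=N^{1/5}$, all later terms are at most $\exp(-N^{1/5}/3)$. Comparison with Gaussian integrals shows that the ratio above is $(1+o(1))/\delta$. The lemma follows because $h^2/\delta=1/A$ and $h=o(A^{-1/2})$. ∎

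*Proposition 1:* There is a deterministic FSE with at most

$$Ah\sum_{k=1}^Kg(t_k)+o(NL)$$

states and with $\sigma^2(p)\le(1+o(1))a^2/N$ for $0\le p\le a$. The same error bound is achieved by a probabilistic FSE with at most $Ah\sum_kt_k(1-t_k)+o(N)$ states.

*Proof:* Assume until the last step that $0<p<1$.

*The links.* Consider a threshold $t\le1/2$. The functions $pF_1'$, $pF_2'$, $pF_3'$, and $F_4'$ extend to positive smooth functions on $[0,3/4]$. So there is an absolute constant $C$ such that, for all four types and large $N$,

$$F_i'(t)\le(1+C\Delta/t)F_i'(p)\qquad\text{whenever }|p-t|\le\Delta .$$

With $j$ and $w$ as in (5), put

$$x=\frac{Ah(1+C\Delta/t)}{(1-w)F_j'(t)+wF_{j+1}'(t)} .$$

The link has $\lceil(1-w)x\rceil$ components of type $j$ and $\lceil wx\rceil$ components of type $j+1$.

Arrange the cells in a row, with sizes nondecreasing from left to right. Each exit leads to the adjacent cell or, at an end of the row, to the adjacent station. A rightward trip begins at the leftmost cell. A leftward trip must first pass all of the filters in turn, and then begins at the rightmost cell. Link states estimate $0$.

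Let $P_\to$ and $P_\leftarrow$ be the probabilities that the two kinds of trip reach the opposite station. Suppose that there are $m$ cells, with right-exit probabilities $\rho_1,\ldots,\rho_m$. Let $y_i$ be the probability of leaving the row on the right when starting at cell $i$, with $y_0=0$ and $y_{m+1}=1$. Then

$$\rho_i(y_{i+1}-y_i)=(1-\rho_i)(y_i-y_{i-1}),$$

so $y_1/(1-y_m)=\prod_i\rho_i/(1-\rho_i)$. Taking the filters into account, we find that

$$G(p)=\log(P_\to/P_\leftarrow)$$

is the sum of the gains of the components. Consequently $G$ is increasing, and

$$G'(p)\ge Ah\ \text{ for }|p-t|\le\Delta,\qquad |G(t)|\le|F_j(t)|+|F_{j+1}(t)|=O(\log(1/t)). \tag{8}$$

The link has at most $Ah(1+C\Delta/t)g(t)+6$ states.

For $t>1/2$, build the link for $1-t$, and then exchange $0$ with $1$ and left with right. This replaces $G(p)$ by $-G(1-p)$. The same bounds hold with $\bar t=\min(t,1-t)$ in place of $t$ in $\log(1/t)$ and $\Delta/t$.

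We have $\log(1/\bar t_k)\le\log(1/t_k)+\log(1/(a-t_k))$, so convexity gives

$$h\sum_k\log(1/\bar t_k)\le2\int_0^a\log(1/t)\,dt=2aL .$$

Since $g(t)=O(\bar t\log(1/\bar t))$, the total number $B$ of link states satisfies

$$B\le Ah\sum_kg(t_k)+O(N^{3/5}L)+6K=O(NL).$$

Trips are short on average. In either orientation, the $\rho_i$ are nondecreasing in $i$. Choose $c\in[0,m+1]$ such that $\rho_i\le1/2$ for $i<c$ and $\rho_i\ge1/2$ for $i>c$. A move from cell $i$ increases the squared distance from $c$ in expectation by

$$1+2(i-c)(2\rho_i-1)\ge1 .$$

Thus a trip makes at most $(m+1)^2$ cell visits on average. A filter takes expected time at most $1/(pq)$, so a trip has expected length $O(B^2/(pq))$.

*The stations.* A station works in rounds. In each round it extracts exactly $r$ fair bits by von Neumann's method [11]: it reads tosses in pairs, discards $00$ and $11$, and treats $01$ and $10$ as the two outcomes. This takes expected time $r/(pq)$.

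Station $k$ uses these bits to start a leftward trip with probability $\alpha_k$, a rightward trip with probability $\beta_k$, and no trip otherwise. Here $\alpha_k$ and $\beta_k$ are multiples of $2^{-r}$, and $\alpha_0=\beta_K=0$. It suffices to compare the bits, as they arrive, with two fixed binary numbers. This takes $O(r)$ states, all of which estimate $kh$.

Let $G_k$ be the function $G$ of link $k$, and put $\xi=(NL)^{-4}$. Obtain $\beta_{k-1}$ and $\alpha_k$ by rounding down

$$\xi e^{-\max(G_k(t_k),0)}\qquad\text{and}\qquad \xi e^{-\max(-G_k(t_k),0)},$$

respectively. By (8) and $\bar t_k\ge h/2$, some $r=O(L+\log N)$ makes both numbers positive and ensures that

$$|\log(\beta_{k-1}/\alpha_k)+G_k(t_k)|\le K^{-2}$$

for every $k$. The stations use $O(K(L+\log N))=o(NL)$ states in all.

*The error.* The stations at which successive rounds begin form an irreducible birth-and-death chain. Its stationary distribution satisfies

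$$\frac{\nu_k}{\nu_{k-1}}=\frac{\beta_{k-1}}{\alpha_k}\,e^{G_k(p)} .$$

By (8), Lemma 2 applies with $d_k=G_k(p)-G_k(t_k)$.

The expected time spent extracting bits in a round is the same at all stations. So the long-run fraction of time at station $k$ is at most $\nu_k$. A round starts a trip with probability at most $2\xi$, so the fraction of time in links is $O(\xi B^2)=o(1/N)$. The squared error in a link is at most $a^2$. Hence $\sigma^2(p)\le(1+o(1))a^2/N$.

*The probabilistic machine.* Make each station a single state that starts trips with the unrounded probabilities. Let link $k$ consist of $\lceil Ah(t_k(1-t_k)+\Delta)\rceil$ cells of type 1. Since $F_1'=1/(pq)$, the slope bound in (8) holds. The time spent at a station in each round is now one step, and trips have expected length $O(N^2)$. The error analysis is otherwise unchanged, and the number of states is as claimed.

*The endpoints.* Add a new start state, together with two states that mean "only $0$'s so far" and "only $1$'s so far." These two estimate $0$ and $1$, respectively, and pass control to station $0$ when the other symbol appears. The error becomes zero at $p=0$ and $p=1$, and it is unaffected elsewhere. ∎

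For $a=1$, the deterministic FSE has at most $(c_*+o(1))N$ states, where

$$c_*=\int_0^1g(t)\,dt .$$

The Appendix proves that $c_*<0.35$. Taking $N=(1-\varepsilon)n/c_*$ for a small $\varepsilon>0$ proves the upper bound in Theorem 1.

If $a\to0$, then

$$h\sum_kt_k\log(1/t_k)=\tfrac12a^2\log(1/a)+O(a^2).$$

By (7), the number of states is then at most $(\tfrac32+o(1))N\log_3(1/a)$. Take $N=(1-\varepsilon)\,2n/(3\log_3(1/a))$, which tends to infinity under the hypothesis of Theorem 2. Letting $\varepsilon\to0$ proves the upper bound in that theorem.

In the same two cases, the probabilistic FSE has at most $(\tfrac16+o(1))N$ and $(\tfrac12+o(1))N$ states. This proves (1).

## IV. The Lower Bound on the Whole Interval

The function $\mu$ can increase by at most $n$ in all. By (3), part of this increase provides information and the remainder, $V/(pq)$, is wasted. We will show that the waste cannot be small when the entropy is large.

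A *subcube* of $\{0,1\}^m$ is obtained by fixing some coordinates and leaving the others free. Its dimension is the number of free coordinates.

*Lemma 3:* Let $1<\lambda\le2$ and $y=\lambda(\lambda-1)$. The trees of a binary graph with $m$ inner nodes can be partitioned into subcubes $Q$ such that

$$\sum_Qy^{\dim Q}\le\lambda^m .$$

*Proof:* We use induction on $m$. The claim is immediate if $m=0$ or there are no trees.

To *fix* an edge $u\to u'$ with $u'\ne u$, delete $u$ and redirect to $u'$ all edges that entered $u$. The result is a binary graph with one fewer inner node. Its trees correspond to the original trees that use the fixed edge.

Since a tree exists, some edge enters the sink. Fewer than $2m$ edges therefore enter inner nodes, and some inner node $v$ has in-degree at most one, counting loops. There are three cases.

If no edge enters $v$, then $v$ lies on no cycle and its coordinate is free. Delete $v$ and apply induction. The resulting sum is at most $y\lambda^{m-1}\le\lambda^m$.

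If the only edge entering $v$ is a loop, every tree uses the other edge of $v$. Fixing that edge gives a sum of at most $\lambda^{m-1}$.

Otherwise, the only edge entering $v$ comes from some $u\ne v$. The trees that use it contribute at most $\lambda^{m-1}$. The remaining trees use the other edge of $u$, and there are none if that edge is a loop. If it is not a loop, fix it. Its head is not $v$, so afterward no edge enters $v$. As in the first case, these trees contribute at most $y\lambda^{m-2}$. The total is at most $\lambda^{m-2}(\lambda+y)=\lambda^m$. ∎

*Lemma 4:* Draw a tree $T$ of a binary graph with $m$ inner nodes with probability proportional to $z^{M(T)}$. Its entropy satisfies

$$H(T)\le\frac m{20}+3.65\,\frac{\operatorname{Var}M}{pq}.$$

*Proof:* Apply Lemma 3 with $\lambda=21/20$ and $y=21/400$. Let $Q$ be the subcube that contains $T$, and put $d=E\dim Q$. Given $Q$, the free coordinates are independent Bernoulli variables with parameter $p$. Hence

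$$\operatorname{Var}M\ge pq\,d,\qquad H(T)\le H(Q)+d\log2 .$$

Compare the law of $Q$ with the distribution proportional to $y^{\dim Q}$. Nonnegativity of relative entropy gives

$$H(Q)\le m\log\lambda+d\log(1/y).$$

Finally, $\log\lambda<1/20$ and $\log(2/y)=\log(800/21)<3.65$. ∎

Now take a deterministic FSE with at most $n$ states and $\sigma^2(p)\le R$ on $(0,1)$. Fix $b\ge3$ and collapse the machine as in Lemma 1. Apply Lemma 4 conditionally on $W$, and then use (3). This gives

$$S\le\omega+\frac n{20}+3.65\,\frac V{pq}=\omega+\frac n{20}+3.65\,(\mu'-pq\,I). \tag{9}$$

On the other hand, information forces entropy. Integrate by parts using (2). The boundary terms are nonnegative, and so is $(p-\frac12)\theta$. Therefore

$$\int_0^1S\,dp\ \ge\int_0^1(p-\tfrac12)\,\theta\,\mu'\,dp\ \ge\int_0^1(p-\tfrac12)\,\theta\,pq\,I\,dp. \tag{10}$$

Integrating (9) and using (10) and $\int_0^1\mu'\le n$, we obtain

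$$\int_0^1fI\,dp\le3.7\,n+\omega,\qquad f(p)=\big(3.65+(p-\tfrac12)\theta\big)\,pq. \tag{11}$$

By symmetry and the formula $\int_0^1p^k\log p\,dp=-(k+1)^{-2}$,

$$\int_0^1(p-\tfrac12)\theta\,pq\,dp=\int_0^1(-2p^3+3p^2-p)\log p\,dp=\frac1{24}.$$

Thus $\int_0^1f=3.65/6+1/24=0.65$.

Given $\varepsilon>0$, choose a smooth $u$ with compact support in $(0,1)$ such that $u^2\le f$ and $\int u^2\ge0.65-\varepsilon$. Lemma 1 and (11) yield

$$\frac{0.65-\varepsilon}{R}\le\Big(3.7+\frac{\log b}b\Big)n+\log n+O(1),$$

where the last term depends only on $u$ and $b$. Let $n\to\infty$, and then let $b\to\infty$ and $\varepsilon\to0$. We conclude that

$$\liminf_{n\to\infty}nD(n,1)\ge\frac{0.65}{3.7}=\frac{13}{74}>0.175 .$$

This completes the proof of Theorem 1.

## V. Optimality for Small Probabilities

For small $p$, the construction uses only components with three states. We now show that no machine can do asymptotically better. The main tool is the following min-max theorem.

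*Fulkerson's Theorem* [4]: Consider a directed graph with nonnegative integer edge costs and a sink that is reachable from every node. Let $m_0$ be the least cost of a spanning tree directed toward the sink. Then there are $m_0$ nonempty sets of nonsink nodes, not necessarily distinct, such that the number of these sets that an edge leaves is at most the cost of that edge.

*Lemma 5:* Suppose that a binary graph with $m$ inner nodes has a tree, and let $m_0$ be the least value of $M$ over its trees. For every $z>0$,

$$\sum_Tz^{M(T)}\le z^{m_0}\,3^{m/3}(1+z)^m .$$

*Proof:* Apply Fulkerson's theorem with the labels as costs, obtaining sets $Y_1,\ldots,Y_{m_0}$. No edge labeled $0$ leaves any of them. Let $U_i$ consist of the nodes of $Y_i$ whose edge labeled $1$ leaves $Y_i$, and put $k_i=|U_i|$.

An edge labeled $1$ leaves at most one of the $Y_i$, so the $U_i$ are disjoint. Every tree leaves each $Y_i$, and hence has a $1$ at some node of each $U_i$. Summing over all points of $\{0,1\}^m$ with this property gives

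$$\sum_Tz^{M(T)}\le(1+z)^{m-\sum k_i}\prod_i\big((1+z)^{k_i}-1\big)\le z^{m_0}(1+z)^m\prod_ik_i .$$

Every positive integer $k$ satisfies $k\le3^{k/3}$, and $\sum_i k_i\le m$. ∎

Let $n$ and $a$ be as in Theorem 2, and take a deterministic FSE with at most $n$ states and $\sigma^2(p)\le R$ on $(0,a)$. Fix $b\ge3$ and $0<\zeta<1$, and collapse the machine as in Lemma 1.

Now let $m_0$ be the least value of $M$ over all arborescences of the collapsed machine, and put $\psi(\theta)=\log Z-m_0\theta$. Each arborescence contributes $z^M$ to $Z$, so $\psi\ge0$. The function $\psi$ is convex in $\theta$, with slope $\mu-m_0$. Apply Lemma 5 to each value of $W$ with $z=\zeta$. Since $\zeta<1$, this gives

$$\psi(\log\zeta)\le\omega+n\Big(\frac{\log3}3+\zeta\Big).$$

Once $a/(1-a)<\zeta$, the slope of $\psi$ at $\log(a/(1-a))$ is at most the slope of the chord from that point to $\log\zeta$. Together with (3) and $\mu\ge m_0$, this shows that

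$$\int_0^apq\,I\,dp\le\mu(a)-m_0\le\frac{\omega+n\big(\frac13\log3+\zeta\big)}{\log(\zeta(1-a)/a)}. \tag{12}$$

Fix a smooth $v$ with compact support in $(0,1)$ such that $v(x)^2\le x$ and $\int v^2\ge\frac12-\zeta$. Put $u(p)=\sqrt a\,v(p/a)$. Then

$$u^2\le\frac{pq}{1-a},\qquad \int u^2=a^2\int v^2,\qquad \int(u')^2=\int(v')^2 .$$

For $a\le1/2$ we also have $\int u^2/(pq)^2\le4\int v(x)^2x^{-2}dx$. The last two terms of (4) are therefore bounded independently of $n$ and $a$. Lemma 1 and (12) give

$$\frac{(\frac12-\zeta)\,a^2}{R}\le(1+o(1))\Big(\frac{\log3}3+\zeta+\frac{\log b}b\Big)\frac n{\log(1/a)}+O(1).$$

The final term is negligible because $n/\log(1/a)\to\infty$. Since $\zeta$ may be arbitrarily small and $b$ arbitrarily large,

$$D(n,a)\ge(1-o(1))\,\frac{3a^2\log(1/a)}{2n\log3}.$$

This completes the proof of Theorem 2.

## VI. Remarks

The value of randomization has been studied mainly for hypothesis testing. Hellman and Cover [7] solved the probabilistic problem for two simple hypotheses and showed in [8] that randomization can save arbitrarily many states. Hellman [6] showed that, for a fixed testing problem, the saving is at most a constant factor. Berg, Ordentlich, and Shayevitz [1] proved that the ratio of the probabilistic and deterministic error exponents is unbounded as one bias tends to $0$ or $1$. Their result is the closest analog of Theorem 2, but it concerns two fixed coins and does not give the mean-square bounds above. The survey [3] covers the wider area. Machines that may consult a clock obey different bounds; see [13] for recent work.

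Several of our ingredients come from earlier papers. The tree theorem, and the comparison of fair bits with a binary number, are used as in [10]. A chain of local tests based on runs is the design of [2], and the use of very rare departures to concentrate time on chosen states goes back to [7]. Jain and Tyagi [9] approached memory lower bounds through exponential families and studied probabilistic counters with Gaussian stationary distributions. Equation (3) and Lemma 2 are in that spirit. The branching argument of Lemma 3 is of a kind familiar from exact exponential-time algorithms. To our knowledge, the entropy arguments of Sections IV and V and the resulting separations for estimation are new.

Our results concern only the long-run error, and the machines of Section III may take a very long time to approach it. We have also not determined the constant on the whole interval. The following questions remain.

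1) Does $nD(n,1)$ converge, and to what value? Its limit points lie in $[13/74,\,c_*]$, and we do not expect either endpoint to be exact.
2) What is the best inequality of the form in Lemma 4? A stronger one would feed directly into (9).
3) Each link in our construction serves one threshold. Can states be saved by letting a link serve several?
4) How much do the constants grow if the error must be reached within a number of tosses polynomial in $n$?

## Appendix: Proof that $c_*<0.35$

By symmetry, $c_*=2\int_0^{1/2}g(p)\,dp$. We split the integral according to the index $j$ in (5).

*The ranges $j=1,2$.* Let $Y$ equal $F_j(p)$ with probability $1-w$ and $F_{j+1}(p)$ with probability $w$. Then $EY=0$ and $EY^2\le d^2/4$, where $d=F_{j+1}-F_j$. A cell of type $i$ with gain $y=F_i(p)$ satisfies

$$i\log(1/q)=\log(1+e^y),\qquad qF_i'=i(1+e^{-y}).$$

Hence

$$\frac q{g(p)}=2+\frac{E\varphi(Y)}{E\log(1+e^Y)},\qquad \varphi(y)=(e^{-y}-1)\log(1+e^y).$$

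Put $x=e^y$. Since $\log(1+x)\ge2x/(2+x)$,

$$\frac{d^2\varphi}{dy^2}=\frac{\log(1+x)}x-\frac1{1+x}-\frac{2x}{(1+x)^2}\ge-\frac{3x}{2(1+x)^2}\ge-\frac38 .$$

As $\varphi(0)=0$, it follows that $E\varphi(Y)\ge-3d^2/64$. Convexity gives $E\log(1+e^Y)\ge\log2$, so

$$\frac q{g(p)}\ge2-\frac{3d^2}{64\log2}.$$

For $j=1$ we have $1/2\le q<2^{-1/2}$ and $d=\log(1+1/q)\le\log3$. Thus $g\le q/1.918$.

For $j=2$ we have $2^{-1/2}\le q<2^{-1/3}$ and $d=\log(1+1/(q+q^2))\le\log2$. Thus $g\le q/1.967$.

The integrals of $q$ over these two ranges are $1/8$ and $(2^{-2/3}-\frac12)/2<0.065$. Their total contribution is therefore less than

$$\frac{0.125}{1.918}+\frac{0.065}{1.967}<0.0983 .$$

*The range $j=3$.* Here $p\le1-2^{-1/3}<\tau$, where $\tau=0.2063$. Let $H_2(p)=-p\log p-q\log q$, so that $H_2'=\ell$. Differentiating $\Lambda$ in (6) gives $\Lambda'=\kappa'\ell$, and

$$\kappa'=\frac{3(1+2q)}{(1+q+q^2)^2}\ge1 .$$

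Thus $\Lambda\ge\log3+H_2(p)$. Integrating by parts, we find that this range contributes at most

$$\int_0^\tau\frac{3pq\,H_2'}{\log3+H_2}\,dp=3\int_0^\tau(1-2p)\log\frac{\log3+H_2(\tau)}{\log3+H_2(p)}\,dp .$$

The last integrand is a product of two nonnegative, decreasing, convex functions, so it is convex. The trapezoidal rule therefore gives an upper bound. The values of the integrand, rounded up, are as follows.

| $p$ | $0$ | $0.025$ | $0.05$ | $0.075$ | $0.1$ | $0.15$ | $0.2063$ |
|---|---|---|---|---|---|---|---|
| value | $0.381$ | $0.266$ | $0.194$ | $0.140$ | $0.098$ | $0.039$ | $0$ |

Three times the trapezoidal sum is less than $0.0766$. Hence $c_*<2(0.0983+0.0766)<0.35$. ∎
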